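\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cM}{\mathcal{M}}

\title{\bf The Worst-Case Last-Iterate Error of Adam with $\beta_1\le\beta_2$\\ for Convex Non-Smooth Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to absolute constants, the dimension-free worst-case error of the last iterate of unmodified Adam with $\beta_1\le\beta_2$ on convex non-smooth problems. Suppose that the coordinates of the possibly stochastic subgradients have bounds that sum to $G$, and that the initial sublevel set has $\ell_\infty$-diameter at most $D$. If the stabilizer $\eps$ is small and the horizon $N$ exceeds both memory lengths of Adam by logarithmic factors, then the worst-case error with stepsize $h$ is
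\[
\Theta\Big(\min\Big\{GD,\frac{GD^2}{hN}\Big\}+\kappa hGN\Big),\qquad \kappa=\min\big\{1-\beta_1,\ (1-\beta_2)^{1/3}\big\}.
\]
The best stepsize therefore leaves an error floor of order $GD\min\{(1-\beta_1)^{1/2},(1-\beta_2)^{1/6}\}$, and no non-increasing schedule improves this order. The lower bound needs no noise: in a dimension that grows with $N$, we construct a convex function whose value increases at every step of Adam with exact gradients. The upper bound does not assume bounded iterates, and it gives the rate $O(GD\sqrt{\log N/N})$ when $1-\beta_1=12\log N/N$.
\end{abstract}

\section{Introduction}

Large-scale machine learning relies on adaptive first-order methods: AdaGrad \citep{mcmahan2010,duchi2011}, RMSProp \citep{tieleman2012} and, above all, Adam \citep{kingma2015}. These methods are usually run without projections, and their last iterate is returned. Convex problems with bounded subgradients are the setting in which AdaGrad and Adam were first analyzed.

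Even in this setting, adaptivity can harm the last iterate. \citet{preo2026} proved that the last iterate of optimally tuned AdaGrad-Norm has worst-case error of order $N^{-1/4}$ rather than $N^{-1/2}$, and they asked what happens for RMSProp and Adam. For Adam, the literature contains counterexamples with online or noisy gradients \citep{reddi2018} and optimal guarantees for modified updates \citep{tao2021,kovalev2026}. To our knowledge, the worst-case error of Adam itself, as a function of its stepsize and its two averaging parameters, was not known.

\paragraph{Contributions.} We study coordinate-wise Adam with bias correction and $\beta_1\le\beta_2$ on convex problems with bounded subgradients and a bounded initial sublevel set. Its worst-case behavior is governed by one number,
\[
\kappa=\min\Big\{1-\beta_1,\ \max\{1-\beta_2,1/N\}^{1/3}\Big\}.
\]
\begin{itemize}
\item If $(1-\beta_1)N\ge12\log N$, the expected last-iterate error with a constant stepsize $h$ is $O(GD^2/(hN)+\kappa hGN)$, up to a logarithmic factor that disappears for long horizons (Theorem~\ref{th:upper}).
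\item If the stabilizer is small, then for every non-increasing schedule $h_k$ there is a convex function, in a sufficiently large dimension, on which Adam with exact gradients \emph{increases} the objective by $\Omega(\kappa h_kG)$ at every step $k\le N$ (Theorem~\ref{th:lower}).
\item For a small stabilizer and long horizons, these results and an elementary example determine the worst-case error up to absolute constants, jointly in $h,\beta_1,\beta_2$ and $N$ (Corollary~\ref{cor:tight}). The optimally tuned error is $\Theta(GD\sqrt\kappa)$. Thus momentum changes its order exactly when $1-\beta_1$ is much smaller than $(1-\beta_2)^{1/3}$.
\end{itemize}

\paragraph{Structure of the paper.} Section~\ref{sec:prelim} fixes the setting, and Section~\ref{sec:related} reviews earlier work. The results are stated in Section~\ref{sec:main}, and open questions in Section~\ref{sec:concl}. Appendices~\ref{app:upper} and~\ref{app:lower} prove the upper and the lower bound.

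\section{Preliminaries}\label{sec:prelim}

\paragraph{Notation.} The letters $c$ and $C$ denote positive absolute constants that may change from line to line. We write $y\asymp z$ if $cz\le y\le Cz$, and $y_+=\max\{y,0\}$. By \emph{Abel summation} we mean the following fact: if every partial sum of $(y_k)$ is at most the corresponding partial sum of $(y_k')$, then $\sum\omega_ky_k\le\sum\omega_ky_k'$ for all non-negative non-increasing weights $\omega_k$.

\paragraph{Problem setup.} We minimize a function $f:\R^d\to\R$ from a fixed starting point $x^1$.

\begin{assumption}[Convexity and bounded sublevel set]\label{as:convex}
The function $f$ is convex, and the set $\{x:f(x)\le f(x^1)\}$ has $\ell_\infty$-diameter at most $D$, where $D>0$. In particular, $f$ has a minimizer $x^*$.
\end{assumption}

\begin{assumption}[Bounded stochastic subgradients]\label{as:oracle}
At each query point $x^k$, the oracle returns a vector $g^k$ such that $|g^k_i|\le G_i$ for $i=1,\dots,d$ and $\bar g^k:=\E[g^k\mid g^1,\dots,g^{k-1}]\in\partial f(x^k)$. We put $G:=\sum_{i=1}^dG_i$.
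\end{assumption}

\paragraph{Considered method.} Algorithm~\ref{alg:adam} is the method of \citet{kingma2015}, with all vector operations taken coordinate-wise. For $\beta_1=0$ it is RMSProp with bias correction.

\begin{algorithm}[H]
\caption{Adam}\label{alg:adam}
\begin{algorithmic}[1]
\REQUIRE horizon $N$, stepsizes $h_k>0$, parameters $0\le\beta_1\le\beta_2<1$, stabilizer $\eps>0$, point $x^1$
\STATE $m^0=v^0=0$
\FOR{$k=1,\dots,N$}
\STATE Query the oracle at $x^k$ to get $g^k$
\STATE $m^k=\beta_1m^{k-1}+(1-\beta_1)g^k$, \quad $\hat m^k=m^k/(1-\beta_1^k)$
\STATE $v^k=\beta_2v^{k-1}+(1-\beta_2)(g^k)^2$, \quad $\hat v^k=v^k/(1-\beta_2^k)$
\STATE $u^k=\hat m^k/(\sqrt{\hat v^k}+\eps)$, \quad $x^{k+1}=x^k-h_ku^k$
\ENDFOR
\ENSURE $x^{N+1}$
\end{algorithmic}
\end{algorithm}

Throughout the paper, $\beta_1\le\beta_2$. After enlarging the $G_i$ if necessary, we also assume that
\begin{equation}\label{eq:rho}
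\eps\le G_i\le\rho\,\eps\qquad(i=1,\dots,d)
\end{equation}
for some $\rho\ge1$. The number $\rho$ enters the upper bound only through its logarithm.

When we look at a single coordinate, we write time as a subscript and put $s_k:=\sqrt{\hat v_k}+\eps$. Let $a_k:=(\sum_{j=0}^{k-1}\beta_1^j)^{-1}$ and $b_k:=(\sum_{j=0}^{k-1}\beta_2^j)^{-1}$. With $\hat m_0=\hat v_0=0$, we have
\[
\hat m_k=(1-a_k)\hat m_{k-1}+a_kg_k,\qquad \hat v_k=(1-b_k)\hat v_{k-1}+b_kg_k^2 .
\]
Both $a_k$ and $b_k$ are non-increasing, and
\begin{equation}\label{eq:ab}
b_k\le a_k,\qquad 1-\beta_1\le a_k\le1-\beta_1+\tfrac1k,\qquad \max\{1-\beta_2,\tfrac1k\}\le b_k\le1-\beta_2+\tfrac1k .
\end{equation}
Jensen's inequality gives $\hat m_k^2\le a_k\sum_{l\le k}\beta_1^{k-l}g_l^2\le a_k\hat v_k/b_k$. Since also $\hat v_k\ge(1-a_k)\hat v_{k-1}$, we obtain
\begin{equation}\label{eq:su}
u_k^2\le a_k/b_k,\qquad s_k\ge\sqrt{1-a_k}\,s_{k-1}.
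\end{equation}

The following example shows that the sum of the stepsizes must be large. It uses a function of the type considered by \citet{karimireddy2019} for sign descent.

\begin{proposition}\label{prop:slow}
Let $D,G_0>0$ and $A:=\sum_{k=1}^Nh_k$. There is a problem with $d=2$ and a deterministic oracle that satisfies Assumptions~\ref{as:convex} and~\ref{as:oracle} with $G_1=G_2=G_0$, and for which
\[
f(x^{N+1})-f(x^*)\ge\frac{G}{256}\min\Big\{D,\frac{D^2}{A}\Big\}.
\]
\end{proposition}
\begin{proof}
Let $\mu=\min\{1/2,D/(32A)\}$, $f(x)=\frac{G_0}2(|x_1-x_2|+\mu|x_1+x_2|)$ and $x^1=(D/2,D/2)$. The initial sublevel set lies in $[-D/2,D/2]^2$. Let the oracle use the convention $\operatorname{sign}(0)=1$, and measure subgradients and $\eps$ in units of $G_0/2$. Then $|g^k_1|,|g^k_2|\in[1-\mu,1+\mu]$ and $|g_1^k+g_2^k|=2\mu$. So the two denominators are at least $1/2$ and differ by at most $2\mu$. Hence
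\[
|u_1^k+u_2^k|\le\frac{2\mu}{1/2}+\frac32\cdot\frac{2\mu}{1/4}=16\mu .
\]
It follows that $x_1^{N+1}+x_2^{N+1}\ge D-16\mu A\ge D/2$, and $f(x^{N+1})\ge G\mu D/8$.
\end{proof}

What remains to be understood is the price of a large $A$. We show that it is linear in $A$.

\section{Related Works}\label{sec:related}

We discuss only work on the last iterate and on the worst-case behavior of Adam.

\paragraph{Last iterate of subgradient and AdaGrad-type methods.} With the standard schedules, the last iterate of the subgradient method loses a logarithmic factor \citep{shamir2013,harvey2019}, and a horizon-dependent decay removes this factor \citep{jain2021,zamani2025}. \citet{zamani2025} compare the iterates with a moving reference point, and we use this idea in Appendix~\ref{app:upper}. \citet{preo2026} combine their inequality with an estimate on the growth of the accumulator to obtain the tight rate $N^{-1/4}$ for AdaGrad-Norm. That inequality requires scalar stepsizes and no momentum. \citet{ou2026} show that stochastic AdaGrad with a fixed stepsize parameter has no uniform last-iterate rate.

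\paragraph{Counterexamples for Adam.} \citet{reddi2018} observed that a correlation between the gradient and the denominator can push Adam in the wrong direction, and built one-dimensional online and stochastic counterexamples. \citet{heilman2026} give online counterexamples for all $\beta_1,\beta_2\in[0,1)$. Our Lemma~\ref{lem:long} uses the same mechanism. The gradient sequences of these examples do not come from a single convex function, and the main work in our lower bound is to remove this obstruction at the smallest possible cost. Sign descent and Muon are known to fail on deterministic convex Lipschitz problems \citep{karimireddy2019,parshakova2026}.

\paragraph{Guarantees for Adam and its modifications.} On smooth problems, Adam has stationarity guarantees when $\beta_2$ is close to one \citep{defossez2022,zhang2026}. The bound of \citet{defossez2022} deteriorates as $\beta_1$ grows. \citet{ahn2024a} and \citet{ahn2024b} interpret the update of Adam as a discounted form of scale-free follow-the-regularized-leader \citep{orabona2018}. Our Lemma~\ref{lem:energy} is a relative of the regret bound behind this interpretation. \citet{liu2026} proves non-smooth non-convex stationarity rates for Adam with a randomly scaled stepsize.

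On convex non-smooth problems, increasing momentum is known to make the last iterate optimal for several other methods \citep{nesterov2015,cutkosky2019,li2022}. These include an adaptive heavy-ball method with time-varying parameters \citep{tao2021}. The positive result closest to ours is due to \citet{kovalev2026}, who obtains optimal last-iterate rates for variants of Adam with weight decay, under weaker assumptions on the gradients. Our bounds concern the unmodified method, cover the values of $\beta_1,\beta_2$ for which it is suboptimal, and come with matching lower bounds.

\section{Main Results}\label{sec:main}

\paragraph{Key technical novelty.} We identify the largest sustained rate at which Adam can climb a convex function. Define
\begin{equation}\label{eq:kappa}
a:=1-\beta_1,\qquad b:=\max\{1-\beta_2,1/N\},\qquad \kappa:=\min\{a,b^{1/3}\},
\end{equation}
and the logarithmic corrections
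\[
L:=\log(1+\rho^2),\qquad \Lambda:=1+\frac{L}{Nb},\qquad \bar\kappa:=\min\{a,(b\Lambda^2)^{1/3}\}.
\]
The cube root arises as follows. Comparing the iterate with an average of about $T$ previous iterates costs $1/T$ per step, in units of $hG$, if the denominators stay fixed. A denominator can double within $T$ steps only while it is $O(G_i\sqrt{bT})$, and the changes of the denominators turn out to cost $\sqrt{bT}$ per step. The two costs balance at $T=b^{-1/3}$. A separate energy argument, which uses the momentum, bounds the rate by $a$.

\begin{theorem}\label{th:upper}
Let Assumptions~\ref{as:convex} and~\ref{as:oracle} and condition \eqref{eq:rho} hold. Let $\beta_1\le\beta_2$, $N\ge2$ and $(1-\beta_1)N\ge12\log N$. Then Algorithm~\ref{alg:adam} with any constant stepsize $h_k=h>0$ satisfies
\begin{equation}\label{eq:upper}
\E f(x^{N+1})-f(x^*)\le C\Big(\min\Big\{GD,\frac{GD^2}{hN}\Big\}+\bar\kappa\,hGN\Big).
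\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:upper}.
\end{proof}

Balancing the two terms and using $\bar\kappa\le1-\beta_1$, we get the following.

\begin{corollary}\label{cor:tuned}
In the setting of Theorem~\ref{th:upper}, the stepsize $h=D/(N\sqrt{\bar\kappa})$ gives the expected error $O(GD\sqrt{\bar\kappa})$. If $1-\beta_1=12\log N/N$, then $h=D/\sqrt{N\log N}$ gives
\[
\E f(x^{N+1})-f(x^*)=O\Big(GD\sqrt{\log N/N}\Big)
\]
for every $\beta_2\in[\beta_1,1)$ and every $\rho$.
\end{corollary}

The last bound is within a factor $O(\sqrt{\log N})$ of the minimax rate for stochastic oracles \citep{nemirovski1983}, and its choice of $h,\beta_1,\beta_2$ does not involve the $G_i$. For fixed $\beta_1$ and $\beta_2$, on the other hand, the bound \eqref{eq:upper} does not tend to zero for any choice of $h$. The next theorem shows that neither exact gradients nor a decaying stepsize can avoid this.

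\begin{theorem}\label{th:lower}
There are absolute constants $c>0$ and $C_0\ge2$ with the following property. Let $N\ge1$, $\beta_1\le\beta_2$, $D>0$, $G_0\ge C_0\eps/\sqrt b$ and $h_1\ge\dots\ge h_N>0$. Then there are a dimension $d$ and a convex piecewise linear function $f:\R^d\to\R$ such that Assumptions~\ref{as:convex} and~\ref{as:oracle} hold with $x^1=0$, an exact oracle and $G_i=G_0$ for all $i$, the function $f$ is differentiable at $x^1,\dots,x^{N+1}$, and
\begin{equation}\label{eq:lower}
f(x^{k+1})-f(x^k)\ge c\,\kappa\,h_kG\qquad\text{for all }k=1,\dots,N.
\end{equation}
One can take $d\le CN^3\kappa^{-2}(h_1/h_N)^2\log(N+1)$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

To combine the bounds, fix $N,\beta_1,\beta_2,\eps,\rho$ and $D$. Let $\mathcal E(h_1,\dots,h_N)$ be the supremum of $(\E f(x^{N+1})-f(x^*))/G$ over all dimensions and all problems that satisfy Assumptions~\ref{as:convex} and~\ref{as:oracle} and condition \eqref{eq:rho}.

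\begin{corollary}\label{cor:tight}
Let $\beta_1\le\beta_2$ and $\rho\ge C_0(1-\beta_2)^{-1/2}$. Let $N\ge2$ satisfy $(1-\beta_1)N\ge12\log N$ and $(1-\beta_2)N\ge\log(1+\rho^2)$. Then, for every $h>0$,
\[
\mathcal E(h,\dots,h)\asymp\min\Big\{D,\frac{D^2}{hN}\Big\}+hN\min\big\{1-\beta_1,(1-\beta_2)^{1/3}\big\}.
\]
Moreover,
\[
\inf_{h_1\ge\dots\ge h_N>0}\mathcal E(h_1,\dots,h_N)\asymp D\min\big\{(1-\beta_1)^{1/2},(1-\beta_2)^{1/6}\big\}.
\]
Both relations remain true if the supremum is restricted to deterministic oracles.
\end{corollary}
\begin{proof}
Here $b=1-\beta_2$ and $\Lambda\le2$, so $\bar\kappa\asymp\kappa$. The upper bounds follow from Theorem~\ref{th:upper}. Proposition~\ref{prop:slow} and Theorem~\ref{th:lower} with $G_0=\rho\eps$ give $\mathcal E\ge c(\min\{D,D^2/A\}+\kappa A)$, where $A=\sum_kh_k$. This is at least $cD\sqrt\kappa$ for every $A>0$.
\end{proof}

The default values $(\beta_1,\beta_2)=(0.9,0.999)$ lie on the curve $(1-\beta_1)^3=1-\beta_2$ that separates the two regimes. Our constants are not sharp, so we draw no practical conclusion from this.

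If the condition $(1-\beta_2)N\ge L$ is dropped, the same argument shows that the infimum lies between $cD\sqrt\kappa$ and $CD\sqrt\kappa\,(1+L)^{1/3}$, provided $\rho\ge C_0/\sqrt b$. For example, let $1-\beta_1=N^{-p}$ and $1-\beta_2=N^{-q}$ with fixed $0\le p<1$ and $q\ge p$, and let $C_0\sqrt N\le\rho\le N^{O(1)}$. Then the best rate over non-increasing schedules is
\[
N^{-\max\{p/2,\ \min\{q,1\}/6\}}
\]
up to a factor $O(\log^{1/3}N)$.

The lower bounds also hold in the Euclidean normalization of \citet{preo2026}. Indeed, our instances are $G_0\sqrt d$-Lipschitz and satisfy $\|x^1-x^*\|_2\le D\sqrt d$, and the product of these two numbers is $GD$. We claim the upper bound only under the assumptions of Section~\ref{sec:prelim}.

\section{Conclusion}\label{sec:concl}

For $\beta_1\le\beta_2$, a small stabilizer and long horizons, we found the order of the worst-case last-iterate error of Adam on convex problems with bounded subgradients and a bounded initial sublevel set. It is determined by $\min\{1-\beta_1,(1-\beta_2)^{1/3}\}$, and it is the same for exact and for stochastic subgradients.

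Several questions remain open. The dimension of our hard instance grows with $N$, so the worst case in a fixed dimension may be smaller. A logarithmic gap remains when $(1-\beta_2)N$ is small compared with $L$. We also do not treat $\beta_1>\beta_2$, schedules with warm-up, or weight decay.

\begin{thebibliography}{99}\small
\bibitem[Ahn and Cutkosky(2024)]{ahn2024b} K.~Ahn and A.~Cutkosky. Adam with model exponential moving average is effective for nonconvex optimization. \emph{NeurIPS}, 2024.
\bibitem[Ahn et~al.(2024)]{ahn2024a} K.~Ahn, Z.~Zhang, Y.~Kook, and Y.~Dai. Understanding Adam optimizer via online learning of updates: Adam is FTRL in disguise. \emph{ICML}, 2024.
\bibitem[Cutkosky(2019)]{cutkosky2019} A.~Cutkosky. Anytime online-to-batch, optimism and acceleration. \emph{ICML}, 2019.
\bibitem[D\'efossez et~al.(2022)]{defossez2022} A.~D\'efossez, L.~Bottou, F.~Bach, and N.~Usunier. A simple convergence proof of Adam and Adagrad. \emph{Transactions on Machine Learning Research}, 2022.
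\bibitem[Duchi et~al.(2011)]{duchi2011} J.~Duchi, E.~Hazan, and Y.~Singer. Adaptive subgradient methods for online learning and stochastic optimization. \emph{Journal of Machine Learning Research}, 12, 2011.
\bibitem[Harvey et~al.(2019)]{harvey2019} N.~Harvey, C.~Liaw, Y.~Plan, and S.~Randhawa. Tight analyses for non-smooth stochastic gradient descent. \emph{COLT}, 2019.
\bibitem[Heilman and Mohanty(2026)]{heilman2026} S.~Heilman and S.~Mohanty. On the convergence of Adam, revisited. arXiv:2607.03519, 2026.
\bibitem[Jain et~al.(2021)]{jain2021} P.~Jain, D.~Nagaraj, and P.~Netrapalli. Making the last iterate of SGD information theoretically optimal. \emph{SIAM Journal on Optimization}, 31, 2021.
\bibitem[Karimireddy et~al.(2019)]{karimireddy2019} S.~P. Karimireddy, Q.~Rebjock, S.~Stich, and M.~Jaggi. Error feedback fixes SignSGD and other gradient compression schemes. \emph{ICML}, 2019.
\bibitem[Kingma and Ba(2015)]{kingma2015} D.~Kingma and J.~Ba. Adam: A method for stochastic optimization. \emph{ICLR}, 2015.
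\bibitem[Kovalev(2026)]{kovalev2026} D.~Kovalev. Stochastic non-smooth convex optimization with unbounded gradients. arXiv:2605.15522, 2026.
\bibitem[Li et~al.(2022)]{li2022} X.~Li, M.~Liu, and F.~Orabona. On the last iterate convergence of momentum methods. \emph{ALT}, 2022.
\bibitem[Liu(2026)]{liu2026} Z.~Liu. Adam converges in nonsmooth nonconvex optimization. arXiv:2606.22326, 2026.
\bibitem[McMahan and Streeter(2010)]{mcmahan2010} H.~B. McMahan and M.~Streeter. Adaptive bound optimization for online convex optimization. \emph{COLT}, 2010.
\bibitem[Nemirovski and Yudin(1983)]{nemirovski1983} A.~Nemirovski and D.~Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
\bibitem[Nesterov and Shikhman(2015)]{nesterov2015} Yu.~Nesterov and V.~Shikhman. Quasi-monotone subgradient methods for nonsmooth convex minimization. \emph{Journal of Optimization Theory and Applications}, 165, 2015.
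\bibitem[Orabona and P\'al(2018)]{orabona2018} F.~Orabona and D.~P\'al. Scale-free online learning. \emph{Theoretical Computer Science}, 716, 2018.
\bibitem[Ou and Wang(2026)]{ou2026} W.~Ou and X.~Wang. Revisiting AdaGrad in stochastic convex optimization: Last iterates, high probability, and lower bounds. arXiv:2609.32729, 2026.
\bibitem[Parshakova et~al.(2026)]{parshakova2026} T.~Parshakova, A.~Khaled, M.~Crawshaw, G.~Garrigos, and R.~M. Gower. Muon does not converge on convex Lipschitz functions. arXiv:2605.08980, 2026.
\bibitem[Preobrazhenskaia et~al.(2026)]{preo2026} M.~Preobrazhenskaia, M.~Sidorov, I.~Preobrazhenskii, and E.~Gorbunov. Last iterate convergence of AdaGrad-Norm for convex non-smooth optimization. arXiv:2604.10728, 2026.
\bibitem[Reddi et~al.(2018)]{reddi2018} S.~Reddi, S.~Kale, and S.~Kumar. On the convergence of Adam and beyond. \emph{ICLR}, 2018.
\bibitem[Shamir and Zhang(2013)]{shamir2013} O.~Shamir and T.~Zhang. Stochastic gradient descent for non-smooth optimization: Convergence results and optimal averaging schemes. \emph{ICML}, 2013.
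\bibitem[Tao et~al.(2021)]{tao2021} W.~Tao, S.~Long, G.~Wu, and Q.~Tao. The role of momentum parameters in the optimal convergence of adaptive Polyak's heavy-ball methods. \emph{ICLR}, 2021.
\bibitem[Taylor et~al.(2017)]{taylor2017} A.~Taylor, J.~Hendrickx, and F.~Glineur. Smooth strongly convex interpolation and exact worst-case performance of first-order methods. \emph{Mathematical Programming}, 161, 2017.
\bibitem[Tieleman and Hinton(2012)]{tieleman2012} T.~Tieleman and G.~Hinton. Lecture 6.5: RMSProp. \emph{Neural Networks for Machine Learning}, Coursera, 2012.
\bibitem[Zamani and Glineur(2025)]{zamani2025} M.~Zamani and F.~Glineur. Exact convergence rate of the last iterate in subgradient methods. \emph{SIAM Journal on Optimization}, 35, 2025.
\bibitem[Zhang et~al.(2026)]{zhang2026} Y.~Zhang, B.~Li, C.~Chen, Z.-Q. Luo, and R.~Sun. Adam converges without any modification on update rules. arXiv:2603.02092, 2026.
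\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{th:upper}}\label{app:upper}

\subsection{Proof Sketch}

We use convexity in two ways. Comparing $x^{k+1}$ with $x^k$ and $x^*$ gives the bound with $a$ in place of $\bar\kappa$. Comparing $x^k$ with a moving average of the iterates and $x^*$ gives the bound with $(b\Lambda^2)^{1/3}$. In both cases the resulting sum splits over the coordinates, and we bound it for an arbitrary scalar gradient sequence (Lemmas~\ref{lem:A} and~\ref{lem:B}). Each argument is used twice: first with constant weights, to control the iterates in mean square, and then with increasing weights, to obtain the rate.

We may assume $x^*=0$ and $f(x^*)=0$. For the analysis only, we query the oracle at $x^{N+1}$ as well. The hypotheses imply $1/N\le b\le a$, and \eqref{eq:ab} gives
\begin{equation}\label{eq:sumb}
b\le b_k\le b+1/k\quad(k\le N),\qquad \sum_{k=1}^N\sqrt{b_k}\le3N\sqrt b .
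\end{equation}

Until Appendix~\ref{sec:end}, we fix a coordinate $i$ and divide its gradients and $\eps$ by $G_i$. This does not change $u_k$ or $x_k$. Thus $g_1,\dots,g_{N+1}$ is an arbitrary sequence in $[-1,1]$, and $1/\rho\le\eps\le1$. Put
\[
r_k:=\sqrt{\hat v_k},\qquad H_k:=(1-\beta_1^k)s_k\le2,\qquad K_k:=\frac{m_k^2}{H_k},\qquad Q_k:=\frac{g_k^2}{H_k},\qquad n:=\frac{\beta_1}{a}.
\]
Then $u_k=m_k/H_k$ and $K_1\le a$.

\subsection{Key Lemma}

The following lemma bounds the part of the growth of $H_k$ that exceeds the relative rate $\theta$.

\begin{lemma}\label{lem:key}
Let $b\le\theta\le a/2$ and $e_k:=((1-\theta)H_k-H_{k-1})_+$. For $1\le j<N$,
\[
\sum_{k=j+1}^N(1-\theta)^{k-1-j}e_k\le7\sqrt{b_j/\theta}.
\]
\end{lemma}
\begin{proof}
Put $R=\sqrt{b_j/\theta}$ and let $k>j$. By the definition of $H_k$,
\[
e_k\le2(\beta_1^{k-1}-\beta_1^k)+((1-\theta)r_k-r_{k-1})_+ .
\]
The first terms sum to at most $2\beta_1^j\le2e^{-aj}\le2(aj)^{-1/2}\le2R$.

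If the second term is positive, then $r_k^2\le r_{k-1}^2+b_k\le(1-\theta)r_k^2+b_j$, so $r_{k-1}<r_k\le R$. Let $\tilde r_k=\min\{r_k,R\}$. We always have $\tilde r_k\ge(1-b_k)\tilde r_{k-1}\ge\tilde r_{k-1}-b_k$. Hence in all cases the second term is at most $\tilde r_k-\tilde r_{k-1}+b_k$. By Abel summation, the differences $\tilde r_k-\tilde r_{k-1}$ contribute at most $R$. The terms $b_k$ contribute at most
\[
\sqrt{b_j}\sum_{l\ge1}(1-\theta)^{l-1}\big(\sqrt b+l^{-1/2}\big)\le\sqrt{b_j}\Big(\frac{\sqrt b}\theta+\frac3{\sqrt\theta}\Big)\le4R .\qedhere
\]
\end{proof}

\subsection{Technical Results}

We begin with versions of the standard summation estimates for adaptive methods \citep{duchi2011,defossez2022} that account for the bias correction.

\begin{lemma}\label{lem:sums}
We have $\sum_{k=1}^{N+1}(Q_k+K_k)\le CN$ and $\sum_{k=1}^N\sqrt{b_k}\,u_k^2\le CN\Lambda\sqrt b$.
\end{lemma}
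\begin{proof}
We have $b_kg_k^2=r_k^2-(1-b_k)r_{k-1}^2\le2s_k(r_k-(1-b_k)r_{k-1})$. With $b_0:=1$, this gives
\[
\frac{g_k^2}{s_k}\le2\Big(\frac{r_k}{b_k}-\frac{r_{k-1}}{b_{k-1}}\Big)+2,\qquad\text{so}\qquad \sum_{k=1}^t\frac{g_k^2}{s_k}\le4t\quad\text{for all }t.
\]
Since $1/(1-\beta_1^k)=a_k/a\le1+1/(ak)$, Abel summation and $aN\ge12\log N$ give $\sum Q_k\le4\sum_{k\le N+1}(1+1/(ak))\le CN$.

Next we show that
\begin{equation}\label{eq:H}
H_k\ge\sqrt{\beta_1}\,H_{k-1}.
\end{equation}
This is trivial if $k=1$ or $\beta_1=0$. Otherwise $(1-\beta_1^k)/(1-\beta_1^{k-1})=\beta_1/(1-a_k)$, so \eqref{eq:su} gives $H_k/H_{k-1}\ge\beta_1/\sqrt{1-a_k}\ge\sqrt{\beta_1}$. From \eqref{eq:H} and $m_k^2\le\beta_1m_{k-1}^2+ag_k^2$ we get $K_k\le\sqrt{\beta_1}K_{k-1}+aQ_k$, with $K_0:=0$. Hence $\sum K_k\le2\sum Q_k$, which proves the first claim.

For the second claim, let $q_k=\hat v_k+\eps^2\le s_k^2$ and $\ell_k=\log(q_k/\eps^2)\in[0,L]$. The identity $g_k^2+\eps^2=q_k+(b_k^{-1}-1)(q_k-q_{k-1})$ gives
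\[
g_k^2/s_k^2\le1+(b_k^{-1}-1)(\ell_k-\ell_{k-1}).
\]
The numbers $b_k^{-1/2}-b_k^{1/2}$ are non-negative and non-decreasing. So summation by parts and \eqref{eq:sumb} yield
\begin{equation}\label{eq:logsum}
\sum_{k=1}^N\sqrt{b_k}\,g_k^2/s_k^2\le3N\sqrt b+L/\sqrt b\le3N\Lambda\sqrt b .
\end{equation}
Let $k_0=\lfloor1/a\rfloor\in[1,N]$. For $k\le k_0$, \eqref{eq:ab} and \eqref{eq:su} give $u_k^2\le2$. For $k>k_0$ we have $a\le a_k\le2a$, and \eqref{eq:su} gives $|u_k|\le(1-a/2)|u_{k-1}|+2a|g_k|/s_k$. By convexity, $u_k^2\le(1-a/2)u_{k-1}^2+8ag_k^2/s_k^2$. Multiplying by $\sqrt{b_k}\le\sqrt{b_{k-1}}$ and summing, we get
\[
\sum_{k=k_0+1}^N\sqrt{b_k}\,u_k^2\le\frac4a\sqrt{b_{k_0}}+16\sum_{k=1}^N\sqrt{b_k}\,\frac{g_k^2}{s_k^2}.
\]
Finally, $a^{-1}\sqrt{b_{k_0}}\le2k_0\sqrt{b_{k_0}}\le2\sum_{k\le N}\sqrt{b_k}$. The claim follows from \eqref{eq:sumb} and \eqref{eq:logsum}.
\end{proof}

Call $k\in\{1,\dots,N\}$ a \emph{jump} if $H_{k+1}>4H_k$. Put $J_k:=|g_{k+1}u_k|$ if $k$ is a jump, and $J_k:=0$ otherwise. Then
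\begin{equation}\label{eq:gu}
|g_{k+1}u_k|\le2\sqrt{Q_{k+1}K_k}+J_k .
\end{equation}

\begin{lemma}\label{lem:energy}
We have $\sum_{k=1}^NJ_k\le12aN$. The numbers $\nu_k:=4aQ_{k+1}+aK_k+J_k$ satisfy $\sum_{k=1}^N\nu_k\le CaN$ and
\begin{equation}\label{eq:energy}
-g_{k+1}u_k\le\frac n2(K_k-K_{k+1})-\frac12K_k+\nu_k\qquad(1\le k\le N).
\end{equation}
\end{lemma}
\begin{proof}
Let $V_k=r_k/\sqrt{b_k}$, so that $V_{k+1}^2=\beta_2V_k^2+g_{k+1}^2$. Since $1-\beta_1^{k+1}\le2(1-\beta_1^k)$, at a jump we have $s_{k+1}>2s_k$, and hence $V_{k+1}>2V_k$. This implies $V_{k+1}\le2$ and $|g_{k+1}|\le2(V_{k+1}-V_k)$. The sequence $\min\{V_k,2\}$ decreases by at most $2b$ per step, so its positive increments sum to at most $2+2bN\le4bN$. Thus the sum of $|g_{k+1}|$ over the jumps is at most $8bN$. Also $u_k^2\le a_k/b_k\le1+a/b\le2a/b$. Therefore $\sum J_k\le8N\sqrt{2ab}\le12aN$. The bound on $\sum\nu_k$ now follows from Lemma~\ref{lem:sums}.

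Squaring $m_{k+1}=m_k+a(g_{k+1}-m_k)$ gives
\[
-g_{k+1}m_k=\frac{n-1}2\,m_k^2-\frac{m_{k+1}^2}{2a}+\frac a2(g_{k+1}-m_k)^2 .
\]
If $k$ is not a jump, divide by $H_k$. Then \eqref{eq:energy} follows from $g_{k+1}^2/H_k\le4Q_{k+1}$ and $m_{k+1}^2/H_k\ge\beta_1K_{k+1}$, where the latter holds by \eqref{eq:H}. If $k$ is a jump, then $K_{k+1}\le\frac12K_k+2a^2Q_{k+1}$. So the right-hand side of \eqref{eq:energy} is at least $(\frac1{4a}+a-\frac34)K_k+J_k\ge J_k$.
\end{proof}

\paragraph{Weights.} We use two choices of a final time $t$ and weights $0<w_1\le\dots\le w_{t+1}=1$.
\begin{itemize}
\item \emph{Constant weights:} $t\in\{1,\dots,N\}$ is arbitrary and $w_k=1$.
\item \emph{Increasing weights:} $t=N$ and $w_k=W(k)$, where
\[
W(y)=\frac{\phi(\lambda(y-1-N/2))^2}{\phi(\lambda N/2)^2},\qquad\phi(y)=\log(1+e^y),\qquad\lambda=\frac a{12}.
\]
\end{itemize}
Put $\delta_0=0$, and for $1\le k\le t$ let
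\[
\delta_k=w_{k+1}-w_k,\qquad \tilde\delta_k=\delta_k-\frac{\delta_k-\delta_{k-1}}a,\qquad p_k=\delta_kx_{k+1}.
\]
The terms that involve the distance to the minimizer will be collected in
\[
\cR:=\sum_{k=1}^t\omega_kx_{k+1}^2,\qquad \omega_k:=\frac1{w_k}\Big(\tilde\delta_k^2+\delta_k^2\sqrt{\frac{b_k}b}+\frac{\delta_k^2}a\one\{k=t\}\Big).
\]
For constant weights, $\cR=0$.

\begin{lemma}\label{lem:weights}
The increasing weights satisfy $\delta_k\le aw_{k+1}/6$, $w_1\le3/N$ and $\sum_k\omega_k\le C/N$.
\end{lemma}
\begin{proof}
From $0\le\phi''\le\phi'\le\min\{1,\phi\}$ and $\phi(y)\ge y$ we get
\[
0\le W''\le2\lambda W',\qquad W'\le2\lambda W,\qquad W'\le4\sqrt W/N .
\]
Hence $\delta_k\le W'(k+1)\le aw_{k+1}/6$. In particular $w_{k+1}\le\frac65w_k$, so $\delta_k^2/w_k\le20/N^2$. Since $\phi(y)\le e^y$ and $\lambda N\ge\log N$, we have $w_1\le e^{-\lambda N}/\log^22\le3/N$. For $k\ge2$ we have $e^{-2\lambda}\delta_k\le\delta_{k-1}\le\delta_k$, so $|\tilde\delta_k|\le\delta_k$. For $k=1$ we have $|\tilde\delta_1|\le\delta_1/a\le w_1$, so $\tilde\delta_1^2/w_1\le3/N$. It remains to use \eqref{eq:sumb} and $aN\ge1$.
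\end{proof}

\begin{lemma}\label{lem:A}
For both choices of weights,
\[
\sum_{k=1}^tg_{k+1}(p_k-hw_ku_k)+\frac h8\sum_{k=1}^tw_kK_k+\frac h{4a}w_tK_{t+1}\le C\Big(haN+\frac{\cR}h\Big).
\]
\end{lemma}
\begin{proof}
Multiply \eqref{eq:energy} by $w_k$ and sum. Since $nK_1\le1\le aN$, we get
\begin{equation}\label{eq:A1}
-\sum_{k=1}^tw_kg_{k+1}u_k\le\sum_{k=1}^t\Big(\frac n2\delta_{k-1}-\frac{w_k}2\Big)K_k-\frac n2w_tK_{t+1}+CaN .
\end{equation}
Next, $g_{k+1}=m_k+(m_{k+1}-m_k)/a$ and $p_{k-1}=\delta_{k-1}(x_{k+1}+hu_k)$, with $p_0:=0$. Summation by parts and Young's inequality give
\begin{align}
\sum_{k=1}^tg_{k+1}p_k&=\sum_{k=1}^t\Big(\frac ha\delta_{k-1}K_k+\tilde\delta_km_kx_{k+1}\Big)+\frac{m_{t+1}p_t}a\notag\\
&\le h\sum_{k=1}^t\Big(\frac{\delta_{k-1}}a+\frac{w_k}8\Big)K_k+\frac h{8a}w_tK_{t+1}+\frac{4\cR}h .\label{eq:A2}
\end{align}
Add $h$ times \eqref{eq:A1} to \eqref{eq:A2}. For $k\le t$, the coefficient of $hK_k$ is at most $\frac3{2a}\delta_{k-1}-\frac38w_k\le-\frac18w_k$. The coefficient of $hw_tK_{t+1}$ is $\frac12-\frac3{8a}\le\frac a2-\frac1{4a}$. Finally, $aK_{t+1}\le CaN$ by Lemma~\ref{lem:sums}.
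\end{proof}

\begin{lemma}\label{lem:B}
Suppose that $\theta:=(b\Lambda^2)^{1/3}\le a/2$. Define $Y_1=0$ and $Y_{k+1}=(1-\theta)Y_k+p_k-hw_ku_k$. For both choices of weights,
\[
\theta\sum_{k=1}^tg_kY_k+|Y_{t+1}|\le C\Big(\frac{\theta h}a\sum_{k=1}^tw_kK_k+h\theta N+\frac{\cR}h\Big).
\]
For constant weights, we also have $\theta^2\sum_{k=1}^tY_k^2\le C(h\theta N)^2$.
\end{lemma}
\begin{proof}
Put $Z_k=Y_k^2/w_k$ and $P_k=p_k^2/w_k$. Note that $\theta\ge b$, $\Lambda\sqrt{b/\theta}=\theta$ and $\sum P_k\le\cR$. By Lemma~\ref{lem:sums},
\[
S:=\sum_{j=1}^t\sqrt{b_j/\theta}\,(P_j+h^2u_j^2)\le\cR+Ch^2\theta N .
\]
Convexity of the square and $w_k\le w_{k+1}\le1$ give
\begin{equation}\label{eq:Z}
Z_{k+1}\le(1-\theta)Z_k+\frac2\theta(P_k+h^2u_k^2).
\end{equation}
Unrolling \eqref{eq:Z} and applying Lemma~\ref{lem:key}, we obtain $\theta\sum_{k=2}^te_kZ_k\le14S$. Unrolling also gives $\sqrt{b\theta}\,Z_{t+1}\le2S$. Since $w_{t+1}=1$ and $1/\sqrt{b\theta}\le N\sqrt{b/\theta}\le\theta N$, it follows that
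\begin{equation}\label{eq:Yend}
|Y_{t+1}|\le\frac{\sqrt{b\theta}}hZ_{t+1}+\frac h{\sqrt{b\theta}}\le\frac{2S}h+h\theta N .
\end{equation}

Convexity of the square and $\theta\le1/2$ also give
\[
Y_{k+1}^2\le\frac{((1-\theta)Y_k-hw_ku_k)^2}{1-\theta}+\frac{p_k^2}\theta\le(1-\theta)Y_k^2-2hw_ku_kY_k+2h^2w_k^2u_k^2+\frac{p_k^2}\theta .
\]
Multiplying by $H_k/(2hw_k)$, we get
\[
m_kY_k\le\frac{H_k}{2h}\big((1-\theta)Z_k-Z_{k+1}\big)+hw_kK_k+\frac{P_k}{h\theta}.
\]
The first terms on the right sum to at most $\frac1{2h}\sum_{k=2}^te_kZ_k$. Hence
\begin{equation}\label{eq:mY}
\theta\sum_{k=1}^tm_kY_k\le\frac{7S+\cR}h+\theta h\sum_{k=1}^tw_kK_k .
\end{equation}
Since $g_k=m_k+n(m_k-m_{k-1})$, summation by parts gives
\[
\sum_{k=1}^tg_kY_k=(1+n\theta)\sum_{k=1}^tm_kY_k+n\sum_{k=1}^t(hw_kK_k-m_kp_k)+nm_tY_{t+1}.
\]
Multiply this by $\theta$. The first claim follows from \eqref{eq:Yend} and \eqref{eq:mY}, together with $n\theta\le\theta/a\le1$, $|m_t|\le1$ and $|m_kp_k|\le hw_kK_k+P_k/h$.

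For constant weights, \eqref{eq:Z} and Lemma~\ref{lem:sums} give $\theta^2\sum Y_k^2\le2h^2\sum_{k\le N}u_k^2\le Ch^2N\Lambda$. This proves the second claim, because $\Lambda\le Nb\Lambda\le N\theta^2$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:upper}}\label{sec:end}

We return to $\R^d$. From now on, $K_k,Q_k,J_k$ and $\cR$ denote the sums over $i$ of $G_i$ times the corresponding scalar quantities. Let
\[
F_k=f(x^k),\quad p^k=\delta_kx^{k+1},\quad \theta=(b\Lambda^2)^{1/3},\quad B_a=haGN,\quad B=\bar\kappa hGN .
\]
All random variables below are bounded, by \eqref{eq:su}.

\paragraph{Step 1: two pathwise inequalities.} By convexity,
\[
w_{k+1}F_{k+1}-w_kF_k=w_k(F_{k+1}-F_k)+\delta_kF_{k+1}\le\langle\bar g^{k+1},p^k-hw_ku^k\rangle .
\]
Summing over $k$ and applying Lemma~\ref{lem:A} in each coordinate, we get
\begin{equation}\label{eq:I}
F_{t+1}+\frac h8\sum_{k=1}^tw_kK_k+\frac h{4a}w_tK_{t+1}\le w_1F_1+C\Big(B_a+\frac{\cR}h\Big)+\cM_t,
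\end{equation}
where $\cM_t=\sum_{k\le t}\langle\bar g^{k+1}-g^{k+1},p^k-hw_ku^k\rangle$ is a martingale with mean zero. If $\theta>a/2$, then $B_a\le2B$, and we will need only \eqref{eq:I}.

Suppose that $\theta\le a/2$, so that $B=h\theta GN=(\theta/a)B_a$. Define reference points by $z^1=x^1$ and
\[
w_{k+1}z^{k+1}=w_k\big((1-\theta)z^k+\theta x^k\big).
\]
The coordinates of $Y^k=w_k(x^k-z^k)$ obey the recursion in Lemma~\ref{lem:B}. The point $z^{k+1}$ is a convex combination of $z^k$, $x^k$ and $x^*=0$, so
\[
w_{k+1}f(z^{k+1})\le w_kf(z^k)+\theta w_k\big(f(x^k)-f(z^k)\big)\le w_kf(z^k)+\theta\langle\bar g^k,Y^k\rangle .
\]
Also $F_{t+1}\le f(z^{t+1})+\sum_iG_i|Y_i^{t+1}|$. Sum these inequalities, apply Lemma~\ref{lem:B}, and bound $h\sum w_kK_k$ by \eqref{eq:I}. This gives
\begin{equation}\label{eq:II}
F_{t+1}\le C\Big(w_1F_1+B+\frac{\cR}h\Big)+C'\frac\theta a\cM_t+\cM'_t,
\end{equation}
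where $C'$ is an absolute constant and $\cM_t'=\theta\sum_{k\le t}\langle\bar g^k-g^k,Y^k\rangle$ is a martingale with mean zero.

\paragraph{Step 2: mean-square stability.} Take constant weights, so that $\cR=0$, and let $\cM^*=\max_{t\le N}|\cM_t|$. By \eqref{eq:gu} and the Cauchy--Schwarz inequality, $|\langle g^{k+1},u^k\rangle|\le2\sqrt{Q_{k+1}K_k}+J_k$. Hence Lemmas~\ref{lem:sums} and~\ref{lem:energy} give
\[
h^2\sum_{k=1}^N\langle g^{k+1},u^k\rangle^2\le CB_a\Big(\frac ha\max_{k\le N}K_k+B_a\Big)\le CB_a(F_1+B_a+\cM^*).
\]
The last step uses \eqref{eq:I} and $hK_1/a\le hG\le B_a$. By Doob's inequality, $X=(\E(\cM^*)^2)^{1/2}$ satisfies $X^2\le CB_a(F_1+B_a+X)$. Therefore $X\le C(F_1+B_a)$.

If $\theta\le a/2$, the second claim of Lemma~\ref{lem:B} also gives
\[
\E(\cM_t')^2\le\theta^2G\sum_{i=1}^dG_i\sum_{k=1}^t\E(Y_i^k)^2\le CB^2 .
\]
Using \eqref{eq:I} when $\theta>a/2$ and \eqref{eq:II} otherwise, we conclude that
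\begin{equation}\label{eq:L2}
(\E F_k^2)^{1/2}\le C(F_1+B)\qquad(1\le k\le N+1).
\end{equation}

\paragraph{Step 3: the rate.} Since $F_1\le GD$, \eqref{eq:L2} gives $\E F_{N+1}\le C(GD+B)$. It also proves the theorem if $F_1\le B$. So let $F_1>B$. By convexity, the point $\frac{F_1}{\max\{F_1,F_k\}}x^k$ lies in the initial sublevel set, and so does $x^*=0$. Thus $\|x^k\|_\infty\le D\max\{1,F_k/F_1\}$, and \eqref{eq:L2} gives $\E\|x^k\|_\infty^2\le CD^2$.

Now take the increasing weights. By Lemma~\ref{lem:weights}, $\E\cR\le CGD^2/N$. Taking expectations in \eqref{eq:I} or \eqref{eq:II}, we get
\[
\E F_{N+1}\le C\Big(\frac{GD}N+B+\frac{GD^2}{hN}\Big).
\]
Finally, $GD/N\le GD^2/(hN)+hG/N$, and $hG/N\le B$ because $\bar\kappa\ge1/N$. This proves \eqref{eq:upper}. \qed

\section{Proof of Theorem~\ref{th:lower}}\label{app:lower}

\subsection{Proof Sketch}

We choose the gradients first and build the function afterwards. Each coordinate receives an independent sample of one scalar random sequence. The existence of a suitable convex function then reduces to inequalities for the correlation between the gradient at time $k$ and the step at time $j$. We meet these inequalities by mixing three kinds of sequences, which handle short, intermediate and long lags $k-j$.

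Divide the gradients and $\eps$ by $G_0$, so that $\eps\le\sqrt b/C_0\le1$. Put
\[
M:=\min\{N+1,(1-\beta_2)^{-1}\},\qquad M_y:=\min\{y,M\}\quad(y\ge1).
\]
Then $1/b\le M\le2/b$, and $1/M_k\le b_k\le2/M_k$ for $k\le N+1$. Write $\hat m_j=\sum_{l=1}^j\pi_{j,l}g_l$ with $\pi_{j,l}=a_j\beta_1^{j-l}$. These weights sum to one, and
\begin{equation}\label{eq:mass}
\sum_{l>j-T}\pi_{j,l}\ge1-\beta_1^T\ge\tfrac12\qquad\text{for every integer }T\ge1/a .
\end{equation}

A \emph{process} is a random sequence $g_1,\dots,g_{N+1}\in[-1,1]$. Its \emph{kernel} is
\[
\Psi(k,j):=-\E[g_ku_j]\qquad(1\le k\le N+1,\ 1\le j\le N),
\]
where $u_j$ is computed from $g_1,\dots,g_j$ as in Algorithm~\ref{alg:adam}. A linear combination of kernels whose coefficients are non-negative and sum to at most one is again a kernel: choose one of the processes at random, and use the zero process with the remaining probability. A \emph{random sign} is a uniform element of $\{-1,1\}$.

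The next lemma turns a kernel into a function by the standard interpolation with a maximum of affine functions \citep[see, e.g.,][]{taylor2017}.

\begin{lemma}\label{lem:real}
Suppose that a kernel $\Psi$ and numbers $\tau\in(0,1]$ and $\sigma_1,\dots,\sigma_N>0$ satisfy
\[
\Psi(k,j)\ge\sigma_j+\tau\one\{j=k-1\}\quad(j<k),\qquad \sum_{j=k}^t(\Psi(k,j)-\sigma_j)\le-\tau\quad(k\le t\le N).
\]
Then there is a function as in Theorem~\ref{th:lower}, with \eqref{eq:lower} replaced by $f(x^{k+1})-f(x^k)=\sigma_kh_kG$, in dimension $d\le CN^3\tau^{-2}(h_1/h_N)^2\log(N+1)$.
\end{lemma}
\begin{proof}
Draw $d$ independent samples of the process, and let $\hat\Psi(k,j)$ be the sample mean of $-g_ku_j$. By \eqref{eq:su}, $|g_ku_j|\le\sqrt N$. By Hoeffding's inequality and a union bound, for some $d$ of the stated size there is a realization with $|\hat\Psi-\Psi|\le\tau h_N/(2Nh_1)$ at all pairs $(k,j)$. Fix it. Let the coordinates of $g^k\in\R^d$ be $G_0$ times the sampled values, and let $x^1=0,x^2,\dots,x^{N+1}$ be the points that Adam produces from these vectors. Then $\langle g^k,x^{j+1}-x^j\rangle=Gh_j\hat\Psi(k,j)$.

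Put $f_k=G\sum_{j<k}h_j\sigma_j$. For $l\ne k$,
\[
\frac{f_l-f_k-\langle g^k,x^l-x^k\rangle}G=
\begin{cases}
\ \ \,\sum_{j=l}^{k-1}h_j(\hat\Psi(k,j)-\sigma_j),&l<k,\\[2pt]
-\sum_{j=k}^{l-1}h_j(\hat\Psi(k,j)-\sigma_j),&l>k.
\end{cases}
\]
With $\Psi$ in place of $\hat\Psi$, both expressions are at least $\tau h_N$; for the second one this follows by Abel summation. So with $\hat\Psi$ both are positive. Choose $\gamma\in(0,G_0]$ with $\gamma\|x^k\|_\infty<f_k$ for $2\le k\le N+1$, and define
\[
f(x)=\max\Big\{\max_{k\le N+1}\big(f_k+\langle g^k,x-x^k\rangle\big),\ \gamma\big(\|x\|_\infty-D/2\big)\Big\}.
\]
At $x^k$, only the $k$-th affine function is active. Hence $f(x^k)=f_k$ and $\nabla f(x^k)=g^k$, and by induction Adam applied to $f$ generates exactly the points $x^k$. All subgradients of $f$ lie in $[-G_0,G_0]^d$. Since $f(x^1)=0$, the initial sublevel set lies in $[-D/2,D/2]^d$.
\end{proof}

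\subsection{Key Lemma}

The following process handles lags of order $T$. A coordinate first moves quickly under tiny gradients, while its denominator is small. Large gradients of random sign then raise the denominator. After that, the mean gradient points along the earlier displacement, but the coordinate returns only slowly.

\begin{lemma}[Intermediate lags]\label{lem:mid}
There are absolute constants $c_1,C_1>0$ with the following property. Let $T$ be an integer with $2/a\le T\le M/4$, let $\eta\in(0,1]$, and suppose that $\eps\le\eta^2\sqrt{T/M}$. Put $P=12+4\log(1/\eta)$ and $\Gamma=P^{-1}\sqrt{T/M}$. Then there is a kernel with $\sum_{j=k}^t\Psi(k,j)\le0$ for all $k\le t\le N$ such that, for $j<k$,
\begin{equation}\label{eq:mid}
\Psi(k,j)\ge c_1\eta\Gamma\,\one\{j\ge4T,\ 8T\le k-j\le16T\}-C_1\eta^2\Gamma\,\one\{k-j\le\min\{2j,9T\}\}.
\end{equation}
\end{lemma}
\begin{proof}
\emph{Construction.} For integers $T\le t\le N+1$, put $p_t=1/(P\sqrt{MM_t})$. Place consecutive half-open intervals of lengths $p_t$ on the real line, and let $\omega$ be uniform on $[0,1)$. Call $t$ a \emph{start} if its interval meets $\omega+\mathbb Z$. This event has probability $p_t$. If $t<t'$ are starts, then
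\[
1\le\sum_{l=t}^{t'}p_l\le\frac1P\Big(3+\frac{t'-t}M\Big),\qquad\text{so}\qquad t'-t\ge(P-3)M .
\]
Each start $t$ opens a \emph{cycle} of length $19T\le5M$, which is truncated at time $N+1$. Distinct cycles are disjoint. Inside a cycle, draw independent two-valued variables with the following magnitudes and means.
\begin{center}
\begin{tabular}{llcc}
phase&times&magnitude&mean $\mu_k$\\\hline
preparation&$[t,t+T)$&$\eta^2$&$0$\\
outward&$[t+T,t+3T)$&$\eta^2$&$-\eta^2$\\
growth&$[t+3T,t+10T)$&$1$&$0$\\
return&$[t+10T,t+19T)$&$1$&$\eta$
\end{tabular}
\end{center}
Multiply the whole cycle by an independent random sign to obtain $g_k$. Outside the cycles, let $g_k=0$.

\emph{Denominators.} The starts determine all magnitudes, and hence all $s_j$. Consider a cycle that starts at $t$, and a time $j$ in it. Recall that $\hat v_j=b_j\sum_{l\le j}\beta_2^{j-l}g_l^2$. If there is an earlier cycle, then $M<N+1$, so $M=1/(1-\beta_2)$ and $\beta_2^M\le1/e$. The $r$-th preceding cycle ends at least $r(P-8)M$ steps before $t$. So the earlier cycles contribute at most $19T\sum_{r\ge1}e^{-r(P-8)}\le\eta^4T$ to the sum. Within the current cycle, $\beta_2^{j-l}\ge(1-1/M)^{5M}\ge c$, because $M\ge8$. Moreover, $b_j\asymp1/M_t$, because $t\le j\le20t$. Put $\varsigma_t=\sqrt{T/M_t}$. Since $\eps\le\eta^2\varsigma_t$, we obtain
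\begin{equation}\label{eq:den}
s_j\asymp\eta^2\varsigma_t\ \text{ in the outward phase},\qquad s_j\asymp\varsigma_t\ \text{ in the return phase}.
\end{equation}

\emph{The kernel.} Condition on the starts, and suppose that $k$ lies in the cycle that starts at $t$. Extend the means $\mu_l$ of this cycle by zero to all other times. Let
\[
U_j^+=\sum_{l\le j}\pi_{j,l}(\mu_l)_+\in[0,\eta],\qquad U_j^-=\sum_{l\le j}\pi_{j,l}(-\mu_l)_+\in[0,\eta^2].
\]
The conditional expectation of $g_kg_l$ equals $\mu_k\mu_l$ for $l\ne k$, and it is at least $\mu_k^2$ for $l=k$. Hence the conditional expectation of $-g_ku_j$ is at most
\[
\psi:=\mu_k(U_j^--U_j^+)/s_j,
\]
with equality if $j<k$. If $k$ lies in no cycle, this conditional expectation is zero. For a given $k$ there are at most $19T$ possible values of $t$, and each of them satisfies
\begin{equation}\label{eq:pt}
p_t/\varsigma_t=\Gamma/T .
\end{equation}

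Let $j<k$. Then $\psi$ can be negative only if $j$ and $k$ both lie in the outward phase or both lie in the return phase. In either case $k-j\le\min\{j,9T\}$, and $\psi\ge-C\eta^2/\varsigma_t$ by \eqref{eq:den}. Now suppose that $j\ge4T$ and $8T\le k-j\le16T$. Each of the $T$ values $t\in(j-3T,j-2T]$ is a possible start. For each of them, $j$ lies in the second half of the outward phase and $k$ lies in the return phase. Then $U_j^+=0$, and $U_j^-\ge\eta^2/2$ by \eqref{eq:mass}, so $\psi\ge c\eta/\varsigma_t$. By \eqref{eq:pt}, the kernel $\Psi'$ of this process satisfies an inequality of the form \eqref{eq:mid}.

Let $j\ge k$. If $k$ lies in the outward phase, then $\psi\le\eta^2U_j^+/s_j$, which vanishes for $j$ before the return phase. If $k$ lies in the return phase, then $\psi\le\eta U_j^-/s_j$. For all other $k$, and in particular for $k<2T$, we have $\psi=0$. For $j$ in the return phase, both bounds are at most $C\eta^3/\varsigma_t$. After the cycle ends, $U_j^\pm=(1-a_j)U_{j-1}^\pm$. So by \eqref{eq:su}, the ratios $U_j^\pm/s_j$ are multiplied by at most $\sqrt{1-a_j}\le e^{-1/T}$ in each step. Consequently $\Psi'(k,j)\le C\eta^3\Gamma e^{-(j-k)/T}\one\{k\ge2T\}$, and for an absolute constant $C_2$,
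\begin{equation}\label{eq:fut}
\sum_{j=k}^{k+q-1}\Psi'(k,j)\le C_2\eta^3\Gamma\min\{q,T\}\one\{k\ge2T\}\qquad(1\le q\le N+1-k).
\end{equation}

\emph{Correction.} We cancel the right-hand side of \eqref{eq:fut} with a second process. For $k<T$, let $g_k$ be independent random signs. Partition the integers into blocks of length $2T$ with a uniformly random shift, and give each block an independent random sign. For $k\ge T$, let $g_k$ be the sign of the block of $k$. Then $s_j=1+\eps\le2$ and $\E g_kg_l=(1-|k-l|/(2T))_+$ for $k,l\ge T$. All other correlations between distinct times vanish.

The kernel $\Psi''$ of this process takes values in $[-1,0]$. For $j<k$, it vanishes unless $j\ge T$ and $k-j<2T$, and then $k-j\le\min\{2j,9T\}$. For $k\ge2T$ and $0\le j-k<T$, we have $\E g_kg_l\ge1/2$ for all $l\in(j-T,j]$, so $\Psi''(k,j)\le-1/8$ by \eqref{eq:mass}. Therefore
\[
\Psi=\frac{\Psi'+8C_2\eta^3\Gamma\,\Psi''}{1+8C_2}
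\]
is a kernel with the required properties.
\end{proof}

\subsection{Technical Results}

\begin{lemma}[Short lags]\label{lem:short}
For every integer $T\ge1/a$ there is a kernel with
\[
\Psi(k,j)\ge\frac{\one\{k-j\le T\}}{64T}\quad(j<k),\qquad\sum_{j=k}^t\Psi(k,j)\le-\frac1{8T}\quad(k\le t\le N).
\]
\end{lemma}
\begin{proof}
Let $\chi=1/(16T)$. Consider the matrix with unit diagonal, with entries $-\sin(\pi\chi/2)$ for $0<|k-l|\le2T$, and with zeros elsewhere. It is diagonally dominant, so it is the covariance matrix of a centered Gaussian vector. Let $g_k$ be the signs of the entries of this vector. By the arcsine formula for Gaussian signs, $\E g_kg_l=-\chi$ for $0<|k-l|\le2T$, and $\E g_kg_l=0$ for $|k-l|>2T$. Also $s_j=1+\eps\le2$. The first claim now follows from \eqref{eq:mass}.

For the second claim, let $q=t-k+1$. Since $1-\beta_1^q\ge\frac12\min\{q/T,1\}$,
\[
\sum_{j=k}^t(1+\eps)(1-\beta_1^j)\Psi(k,j)=-\sum_{j=k}^t\sum_{l=1}^ja\beta_1^{j-l}\,\E g_kg_l\le-(1-\beta_1^q)+\chi\min\{q,4T\}\le-\frac1{4T}.
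\]
Apply Abel summation with the non-increasing weights $1/((1+\eps)(1-\beta_1^j))\ge1/2$.
\end{proof}

\begin{lemma}[Long lags]\label{lem:long}
There are a kernel $\Psi$ and numbers $\sigma_j\ge c$ such that $\Psi(k,j)\le\sigma_j$ for all $k,j$, and
\[
\Psi(k,j)\ge\sigma_j-\tfrac14\one\{k-j\le2M_j\}\qquad(j<k).
\]
\end{lemma}
\begin{proof}
\emph{A slowly varying signal.} Define real nodes by $t_1=1$ and $t_{r+1}=t_r+M_{t_r}/2$. If $y\in[t_r,t_{r+1}]$, then this interval has length between $M_y/3$ and $M_y/2$. Attach independent random signs $\iota_r$ to the nodes, and let $\xi_y$ be their piecewise linear interpolation. Then $|\xi_k-\xi_l|\le12(k-l)/M_k$ for $l\le k$. For $l\ge k/2$ this follows from the slopes, and for $l<k/2$ it follows from $|\xi|\le1$. Put $\zeta_k=\sum_l\pi_{k,l}\xi_l$. For $2\le k\le N+1$,
\begin{equation}\label{eq:zeta}
|\zeta_k-\zeta_{k-1}|=a_k|\xi_k-\zeta_{k-1}|\le\frac{12a_k}{M_k}\sum_{l<k}\pi_{k-1,l}(k-l)\le\frac{12a_k\min\{k,1/a\}}{M_k}\le24b_k .
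\end{equation}

Each $\zeta_j$ is a convex combination of the signs $\iota_r$. The indices $l\in(j-M_j/2,j]$ carry at least $1/3$ of the weights $\pi_{j,l}$. If $M_j=j$, this holds because the weights are non-decreasing in $l$. Otherwise $M_j=1/(1-\beta_2)\ge1/a$, and these indices carry weight at least $1-e^{-1/2}$. The node intervals that contain these indices have length at least $M_j/6$, so at most six signs are involved. Hence some sign has coefficient at least $1/18$ in $\zeta_j$, and $\E\zeta_j^2\ge1/324$.

If $t_r\le j<t_{r+1}$, then $\zeta_j$ depends only on $\iota_1,\dots,\iota_{r+1}$, and $t_{r+2}\le j+2M_j$. So $\xi_k$ is independent of $\zeta_j$ whenever $k-j>2M_j$.

\emph{The process.} Let $V_k=\frac12+\zeta_k/100$. Define $\gamma_k>0$ by $\gamma_1^2=V_1$ and $\gamma_k^2=V_{k-1}+(V_k-V_{k-1})/b_k$. By \eqref{eq:zeta}, $\gamma_k^2\in[\frac14,\frac34]$. Let $c_0\in(0,1]$ be a constant to be fixed below. Given the signs $\iota_r$, draw independent variables $g_k\in\{-\gamma_k,\gamma_k\}$ with means $(c_0+\xi_k)/4\in[-\frac12,\frac12]$. Then $\hat v_k=V_k$, and the conditional mean of $u_j$ is $\varphi(\zeta_j)$, where
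\[
\varphi(z)=\frac{c_0+z}{4s(z)},\qquad s(z)=\sqrt{\tfrac12+\tfrac z{100}}+\eps .
\]
On $[-1,1]$ we have $\frac12\le s\le2$ and $\frac1{200}\le s'\le\frac1{100}$. So $\varphi$ is increasing, $|\varphi|\le1$ and $(1/s)'\le-1/800$.

The conditional covariance of $g_k$ and $u_j$ is non-negative, and it vanishes for $j<k$. Therefore
\[
\Psi(k,j)\le\sigma_j-\tfrac14\E[\xi_k\varphi(\zeta_j)],\qquad\text{where }\sigma_j:=-\tfrac{c_0}4\E\varphi(\zeta_j),
\]
with equality for $j<k$. Since $\varphi(\zeta_j)$ is non-decreasing in each sign, $\E[\iota_r\varphi(\zeta_j)]\ge0$ for all $r$. Hence $\E[\xi_k\varphi(\zeta_j)]\in[0,1]$, and by independence it vanishes when $k-j>2M_j$. Finally, $\E\zeta_j=0$ gives
\[
4\E\varphi(\zeta_j)\le2c_0+\E\Big[\zeta_j\Big(\frac1{s(\zeta_j)}-\frac1{s(0)}\Big)\Big]\le2c_0-\frac1{800\cdot324}.
\]
A sufficiently small absolute constant $c_0$ therefore gives $\sigma_j\ge c$.
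\end{proof}

\subsection{Proof of Theorem~\ref{th:lower}}

Let $T_0=\lceil1/\kappa\rceil$. By \eqref{eq:kappa}, $1/a\le T_0\le2/\kappa$ and $M\le2/b\le2T_0^3$. Put $T_i=2^iT_0$, and let $I$ be the smallest integer $i\ge0$ with $T_i\ge M/8$. The set
\[
\mathcal S=\big\{(k,j):0<k-j\le\min\{2j,16T_I\}\big\}
\]
contains all pairs with $0<k-j\le2M_j$, and in particular all pairs $(k,k-1)$.

For $1\le i\le I$ we have $2/a\le T_i\le M/4$. Put $\eta_i=\eta_02^{-i/4}$, where the absolute constant $\eta_0\in(0,1]$ is so small that $(C_1/c_1)\sum_{i\ge1}\eta_i\le1/2$. Set $C_0=2/\eta_0^2$. Then
\[
\eta_i^2\sqrt{T_i/M}=\eta_0^2\sqrt{T_0/M}\ge\eta_0^2\sqrt{b/2}\ge\eps .
\]
So Lemma~\ref{lem:mid} applies to $(T_i,\eta_i)$. Denote its kernel by $\Psi_i$ and its parameters by $P_i$ and $\Gamma_i$. Let $\Psi_0$ be the kernel of Lemma~\ref{lem:short} with $T=16T_0$, and define
\[
\Phi=1024\,T_0\,\Psi_0+\sum_{i=1}^I\frac{\Psi_i}{c_1\eta_i\Gamma_i}.
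\]

We claim that $\Phi(k,j)\ge\frac12\one\{(k,j)\in\mathcal S\}$ for $j<k$. The negative terms in \eqref{eq:mid} are supported in $\mathcal S$, and by the choice of $\eta_0$ they contribute at least $-1/2$ in total. Now let $(k,j)\in\mathcal S$. If $k-j\le16T_0$, then $\Psi_0$ contributes at least $1$. Otherwise $8T_i<k-j\le16T_i$ for some $1\le i\le I$. Then $j\ge(k-j)/2\ge4T_i$, so the positive term of $\Psi_i$ in \eqref{eq:mid} contributes $1$. This proves the claim. Lemmas~\ref{lem:mid} and~\ref{lem:short} also give $\sum_{j=k}^t\Phi(k,j)\le-1$ for $k\le t\le N$.

Let $\Psi_\infty$ and $\sigma_j$ be given by Lemma~\ref{lem:long}. Then
\[
(\Phi+\Psi_\infty)(k,j)\ge\sigma_j+\tfrac14\one\{(k,j)\in\mathcal S\}\quad(j<k),\qquad\sum_{j=k}^t\big((\Phi+\Psi_\infty)(k,j)-\sigma_j\big)\le-1 .
\]
Since $P_i\le Ci$ and $M\le2T_0^3$, the sum of the coefficients in $\Phi+\Psi_\infty$ is
\[
Z=1+1024\,T_0+\frac1{c_1\eta_0}\sqrt{\frac M{T_0}}\sum_{i=1}^IP_i2^{-i/4}\le CT_0\le\frac C\kappa .
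\]
Thus $(\Phi+\Psi_\infty)/Z$ is a kernel. It satisfies the hypotheses of Lemma~\ref{lem:real} with the numbers $\sigma_j/Z\ge c\kappa$ and with $\tau=1/(4Z)\ge c\kappa$. That lemma gives the function, the inequality \eqref{eq:lower} and the bound on the dimension. \qed

\end{document}
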